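# A Short Analysis of the Wedge Algorithm for Uniform Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bein, Larmore, and Noga showed that their randomized Wedge Algorithm is $(\frac32H_k-\frac1{2k})$-competitive for metrical task systems on a uniform space of $k\ge2$ states, where $H_k=\sum_{i=1}^k\frac1i$. We give a short, self-contained proof. The algorithm is described by a single random threshold, and an integration by parts replaces the verification of a quadratic potential. The proof treats arbitrary nonnegative tasks directly. It also splits the ratio into $H_k-\frac1k$ for movement and $\frac12(H_k+\frac1k)$ for service.

Keywords: *Online Algorithms; Randomized Algorithms; Task Systems; Work Functions.*

## 1 The Two Machine Problem and Other Preliminaries

A job can run on either of two machines. Every hour each machine posts a price, after which we may transfer the job at a cost of 1. Suppose the job starts on the first machine and the prices are $(\frac14,0)$ hour after hour. Leaving at once is wasteful if the prices soon reverse, and staying is wasteful if they never do. A randomized algorithm can hedge, say by lowering its probability of being on the first machine by $\frac18$ each hour. This is what the algorithm studied below does.

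In general, a *uniform metrical task system* has states $A_1,\dots,A_k$, any two at distance 1, and starts in $A_1$. Tasks $\tau^1,\dots,\tau^n\in\mathbb R_{\ge0}^k$ arrive one at a time. After seeing $\tau^t$, an algorithm may change state, and it then pays $\tau^t_i$ if it is in $A_i$. Let $\mathrm{OPT}$ be the least cost of serving the sequence offline. A randomized online algorithm is *$C$-competitive* if, on every fixed sequence, its expected cost is at most $C\cdot\mathrm{OPT}$ plus a constant independent of the sequence.

We specify an algorithm by its distributions $p^0,p^1,\dots,p^n$ on the states. Write $e_i$ for the $i^{\text{th}}$ unit vector, $a\cdot b$ for the inner product, and $\|a\|=\frac12\sum_i|a_i|$. Then $p^0=e_1$, and the *movement cost* and *service cost* are

$$M=\sum_{t=1}^n\|p^t-p^{t-1}\|,\qquad S=\sum_{t=1}^n p^t\cdot\tau^t .$$

These expected costs are realized by moving, at each step, only the surplus probability from the states that lose probability to the states that gain it.

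Borodin, Linial, and Saks [4] introduced task systems and placed the randomized competitiveness of the uniform case between $H_k$ and $2H_k$. Irani and Seiden [8] improved the upper bound to $H_k+O(\sqrt{\log k})$, and Abernethy, Bartlett, Buchbinder, and Stanton [1] to $\ln k+O(\log\log k)$. These two bounds are asymptotic. Bein, Larmore, and Noga [2] proved the bound $\frac32H_k-\frac1{2k}$ for every $k\ge2$, using their Wedge Algorithm, which extends algorithms of Chrobak and Noga [5] for two and three states. We know of no other argument that gives this bound for all $k$.

The proof in [2] writes down a quadratic potential in the gaps between the sorted work function values, and checks a differential inequality by expanding its partial derivatives. It also appeals to [3] for a reduction to tasks that charge a single state; see [7, Lemma 2.5] for a reduction of this kind. Our proof needs neither the expansion nor the reduction. It rests on two one-line observations about a random threshold.

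The algorithm and its ratio belong to [2], and the general devices we use are familiar. Choosing uniformly among the states below a given level, and passing to continuous time, both go back to [4]. Separate guarantees for movement and service appear, for example, in [6]. We also claim no novelty for using the algorithm's expected work function value to account for service cost. Indeed, Section 3 shows that this quantity is hidden in the potential of [2].

The *work function* $\omega^t\in\mathbb R^k$ gives, for each $i$, the least cost of serving the first $t$ tasks and then finishing in $A_i$ (see [3]). Thus $\omega^0=(0,1,\dots,1)$ and

$$\omega^t_i=\min\Big\{\omega^{t-1}_i+\tau^t_i,\ \ 1+\min_j\,(\omega^{t-1}_j+\tau^t_j)\Big\}.$$

Three properties are immediate from the definition and this recurrence.

- [Optimality] $\min\omega^n=\mathrm{OPT}$.
- [Lipschitz] $\omega^t$ lies in the convex set $\mathcal W=\{x\in\mathbb R^k:\max x\le\min x+1\}$.
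- [Growth] $\omega^t_i\ge\omega^{t-1}_i$, and $\omega^t_i-\omega^{t-1}_i=\tau^t_i$ unless $\omega^t_i=\min\omega^t+1$.

## 2 The Wedge Algorithm from a Random Threshold

For $x\in\mathcal W$, let $\pi(x)$ be the distribution of the state chosen by the following experiment.

> Draw $\theta$ uniformly from $[\min x,\ \min x+1]$. Choose uniformly among the states $A_i$ with $x_i\le\theta$.

The algorithm uses the distribution $p^t=\pi(\omega^t)$ at step $t$. For $k=2$ this gives $A_1$ the probability $\frac12(1+x_2-x_1)$, as in the opening example.

The possible orderings of the coordinates divide $\mathcal W$ into $k!$ closed *wedges*. By symmetry it suffices to describe $\pi$ on the wedge

$$\Delta=\{x: x_1\le\dots\le x_k\le x_1+1\}.$$

Let $u_j$ be the uniform distribution on $A_1,\dots,A_j$, and put $u_0=u_k$ and $x_{k+1}=x_1+1$. The experiment samples from $u_j$ when $x_j\le\theta<x_{j+1}$. Hence, on $\Delta$,

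$$\pi(x)=\sum_{j=1}^k(x_{j+1}-x_j)\,u_j=u_k+\sum_{i=1}^k x_i\,g_i,\qquad\text{where}\quad g_i=u_{i-1}-u_i=\frac{u_{i-1}-e_i}{i}. \tag{1}$$

The first expression is the distribution of the Wedge Algorithm of [2]. The second shows that $\pi$ is affine on each wedge, and therefore continuous on $\mathcal W$.

**Lemma 1** *Let $x\in\Delta$ and $p=\pi(x)$. Then*

(a) *$\|g_1\|=1-\frac1k$, and $\|g_i\|=\frac1i$ for $i\ge2$.*

(b) *$p_1-g_1\cdot x\le\frac1k$, and $p_i-g_i\cdot x\le\frac1i$ for $i\ge2$.*

(c) *$v\cdot\sum_iv_ig_i\le0$ for every $v\in\mathbb R^k$.*

*Proof:* Part (a) is read off from (1).

Part (b): Let $i\ge2$. The state $A_i$ can be chosen only if $\theta\ge x_i$, and then at least $i$ states are eligible. Also $u_{i-1}\cdot x\ge x_1$. Thus

$$p_i\le\frac{x_1+1-x_i}{i},\qquad -g_i\cdot x=\frac{x_i-u_{i-1}\cdot x}{i}\le\frac{x_i-x_1}{i}, \tag{2}$$

and we add the two inequalities.

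For $i=1$, the states $A_1$ and $A_j$ are equally likely to be chosen unless $\theta<x_j$. So $p_1-p_j\le x_j-x_1$, and averaging over all $j$ gives $p_1-\frac1k\le u_k\cdot x-x_1=g_1\cdot x$.

Part (c): Let $(g_{ij})$ be the matrix with rows $g_i$. By (1), its off-diagonal entries are nonnegative, its rows have sum zero, and its columns have sum zero because $\sum_ig_i=u_0-u_k=0$. The usual Dirichlet form identity then gives

$$\sum_{i,j}g_{ij}v_iv_j=-\tfrac12\sum_{i,j}g_{ij}(v_i-v_j)^2\le0.\qquad\square$$

**Theorem 1** *On the uniform space of $k\ge2$ states, for every task sequence, the Wedge Algorithm satisfies*

$$M\le\Big(H_k-\frac1k\Big)\mathrm{OPT},\qquad S\le\frac12\Big(H_k+\frac1k\Big)\mathrm{OPT}+\frac12 .$$

*In particular, it is $(\frac32H_k-\frac1{2k})$-competitive.*

*Proof:* Join the successive work functions by line segments, obtaining a path $x(s)$ in $\mathcal W$, $0\le s\le n$, with $x(t)=\omega^t$. Let $p(s)=\pi(x(s))$, and let $y_i(s)$ be the $i^{\text{th}}$ smallest coordinate of $x(s)$. The path consists of finitely many straight pieces, each inside one wedge. So $p$ and the $y_i$ are continuous and piecewise linear. A dot denotes the derivative in $s$.

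By Growth, each $y_i$ is nondecreasing. The function $y_1$ runs from 0 to $\mathrm{OPT}$, and each other $y_i$ runs from 1 to at most $\mathrm{OPT}+1$. Hence

$$\int_0^n\dot y_i\,ds\le\mathrm{OPT}\qquad\text{for all } i. \tag{3}$$

On any one piece, relabel the states so that $x=y\in\Delta$. Then $\dot p=\sum_i\dot y_i\,g_i$ by (1), and the three parts of Lemma 1 give

$$\|\dot p\|\le\Big(1-\frac1k\Big)\dot y_1+\sum_{i=2}^k\frac{\dot y_i}{i}, \tag{4}$$

$$p\cdot\dot x-\dot p\cdot x\le\frac1k\,\dot y_1+\sum_{i=2}^k\frac{\dot y_i}{i}, \tag{5}$$

$$\dot p\cdot\dot x\le0. \tag{6}$$

These inequalities do not depend on the labeling, so they hold on every piece.

*Movement.* By the triangle inequality, (4), and (3), we have $M\le\int_0^n\|\dot p\|\,ds\le(H_k-\frac1k)\,\mathrm{OPT}$.

*Service.* For $t-1<s<t$, the velocity $\dot x$ is the constant vector $v=\omega^t-\omega^{t-1}$. By Growth, $v$ agrees with $\tau^t$ except at states with $\omega^t_i=\min\omega^t+1$, and these have probability zero under $p(t)$. By (6), $p(s)\cdot v$ is nonincreasing on $[t-1,t]$. Thus

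$$p(t)\cdot\tau^t=p(t)\cdot v\le\int_{t-1}^tp\cdot\dot x\,ds.$$

Now sum over $t$, and integrate one of the two copies of $p\cdot\dot x$ by parts:

$$2S\le2\int_0^np\cdot\dot x\,ds=\Big[\,p\cdot x\,\Big]_0^n+\int_0^n(p\cdot\dot x-\dot p\cdot x)\,ds. \tag{7}$$

The boundary term is at most $\mathrm{OPT}+1$, since $p\cdot x$ is 0 at the start and is an average of the coordinates of $\omega^n$ at the end. By (5) and (3), the last integral is at most $(H_k-1+\frac1k)\,\mathrm{OPT}$. Hence $2S\le(H_k+\frac1k)\,\mathrm{OPT}+1$. $\square$

## 3 Further Remarks

The proof is complete, and nothing in this section is needed for it.

**The additive constant.** The term $\frac12$ in Theorem 1 can be dropped. Label the states so that $y=\omega^n\in\Delta$. Put $p=\pi(y)$ and $D=\sum_{i\ge2}(y_1+1-y_i)/i$. For $i\ge2$ the integral in (3) equals $\mathrm{OPT}-(y_1+1-y_i)$, so the bound on the last integral in (7) improves by $D$. By (2), the boundary term is

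$$p\cdot y\le\mathrm{OPT}+\sum_{i\ge2}p_i\le\mathrm{OPT}+D.$$

The two occurrences of $D$ cancel.

**Tightness.** Neither coefficient in Theorem 1 can be lowered for this algorithm. Use tasks that cost $\frac1N$ on one state and 0 elsewhere. Issue $N$ of them on $A_1$, and then $N$ on each of $A_k,A_{k-1},\dots,A_2$ in turn. The work function stays in $\Delta$ and rises by 1 in every coordinate, so this round can be repeated, each time adding 1 to $\mathrm{OPT}$.

The movement cost of a round is $\sum_i\|g_i\|=H_k-\frac1k$. While $A_1$ is charged, its probability falls linearly from 1 to $\frac1k$. While $A_i$ is charged, for $i\ge2$, its probability falls linearly from $\frac1i$ to 0. So the service cost of a round tends to $\frac12(H_k+\frac1k)$ as $N\to\infty$.

**The original potential.** With $\ell_j=x_{j+1}-x_j$, the potential of [2] on $\Delta$ is

$$\Phi(x)=\frac{x_1}{2k}-\frac32\sum_{i=1}^k\frac{x_i}{i}-\frac12\sum_{i<j}\frac{j-i}{j}\,\ell_i\ell_j .$$

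Since $u_j\cdot x-x_1=\sum_{i<j}\frac{j-i}{j}\ell_i$, equation (1) shows that the double sum equals $\pi(x)\cdot x-x_1$. The quadratic part of $\Phi$ thus corresponds to the boundary term in (7). The integration by parts produces this term without its having to be guessed or expanded.

## References

[1] Jacob Abernethy, Peter Bartlett, Niv Buchbinder, and Isabelle Stanton. A regularization approach to metrical task systems. In *Proc. 21st Conf. on Algorithmic Learning Theory (ALT)*, pages 270–284. Springer, 2010.

[2] Wolfgang Bein, Lawrence L. Larmore, and John Noga. A better algorithm for uniform metrical task systems with few states. In *Proc. Symp. on Parallel Architectures, Algorithms and Networks (ISPAN)*, pages 94–99, 2005.

[3] Allan Borodin and Ran El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.

[4] Allan Borodin, Nathan Linial, and Michael Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 39:745–763, 1992.

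[5] Marek Chrobak and John Noga. Unpublished manuscript, 1996. Cited as described in [2].

[6] Christian Coester and James R. Lee. Pure entropic regularization for metrical task systems. *Theory of Computing*, 18(23):1–24, 2022.

[7] Amos Fiat and Manor Mendel. Better algorithms for unfair metrical task systems and applications. *SIAM Journal on Computing*, 32:1403–1422, 2003. arXiv:cs/0406034.

[8] Sandy Irani and Steven S. Seiden. Randomized algorithms for metrical task systems. *Theoretical Computer Science*, 194:163–182, 1998.
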